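\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{guess}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Det}{det}

\title{Evaluation of operator determinants from finitely many eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
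\begin{document}
\maketitle

\begin{abstract}
Let $L$ be a coercive second order elliptic system, self-adjoint or not, on a curved polyhedron of dimension $d$ with piecewise analytic geometry and coefficients. For $K=L^{-\sigma}$ and $2p\sigma>d$, we show that the first $N$ eigenvalues of $L$ determine the $p$-modified Fredholm determinant $\Det_p(I+zK)$, for bounded $z$, with an error $O(\exp(-cN^{1/d}))$. The approximation is explicit and needs no knowledge of the domain or of the coefficients. Already on a cube, no method based on these eigenvalues can improve the exponent $1/d$. For Gevrey data of index $\gamma$ the optimal exponent is $1/(\gamma d)$. We obtain the same upper bound for the zeta-regularised determinant, and we estimate the effect of errors in the eigenvalues.
\end{abstract}

\section{Introduction}
Let $K$ be an operator in the Schatten--von Neumann class $\mathcal{J}_p$ with nonzero eigenvalues $\la_1,\la_2,\dots$, and consider its $p$-modified Fredholm determinant
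\begin{equation}\label{eq:det}
D_p(z)=\Det_p(I+zK)=\prod_jE_p(z\la_j),\qquad E_p(w)=(1+w)\exp\sum_{k=1}^{p-1}\frac{(-w)^k}{k}.
\end{equation}
A computation delivers only finitely many eigenvalues. In this paper we ask how accurately they determine $D_p$.

Bornemann \cite{Bo} proved that the Nystr\"om determinant converges exponentially when the kernel of $K$ is analytic. Green's functions are not smooth on the diagonal, and for them the known rates of that method are algebraic \cite{Bo,GZL}. For such kernels Karambal \cite{Ka} proposed to control the error in $D_p$ by the errors in the individual eigenvalues, and he interpreted the evaluation of a determinant as an interpolation with the eigenvalues as nodes. This view is attractive, because eigenvalues can often be computed with exponential accuracy. However, the estimate in \cite[Theorem~3.5]{Ka} leaves out the eigenvalues that have not been computed. For the Green's operator of a self-adjoint second order problem in dimension $d$, their contribution is of order $N^{1-2p/d}$, even if the first $N$ eigenvalues are known exactly.

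We show that this contribution can be recovered from the first $N$ eigenvalues, and we find the best possible rate. Let $L$ be a coercive second order elliptic system on a curved polyhedron, with data that are piecewise Gevrey of index $\gamma\ge1$ (Hypothesis~\ref{hyp}). The analytic case is $\gamma=1$. Corners, edges, interfaces and mixed boundary conditions are allowed. Let $K=L^{-\sigma}$ with $2p\sigma>d$, and let $\mu_1,\dots,\mu_N$ be the eigenvalues of $L$ of smallest real part. From these numbers we construct an entire function $D_{Np}$, whose zeros are exactly $-\mu_1^\sigma,\dots,-\mu_N^\sigma$, such that for large $N$
\begin{equation}\label{eq:main}
\abs{D_{Np}(z)-D_p(z)}\le C\exp\bigl(-cN^{1/(\gamma d)}\bigr)\abs{D_p(z)},\qquad \abs{z}\le(\re\mu_N/4)^\sigma .
\end{equation}
The exponent $1/(\gamma d)$ cannot be improved by any method, even for Schr\"odinger operators on a cube. In particular, corners do not affect it, although they make the eigenfunctions singular. Besides the eigenvalues, the construction uses only $d$, $p$, $\sigma$ and a polynomial degree. On a fixed disc, that degree can be selected from the eigenvalues too.

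The construction extrapolates the truncated heat trace $\sum_{j\le N}e^{-t\mu_j}$ to small times. Smoothed eigenvalue sums were used by Berry \cite{Be} to infer the geometry of a billiard, and Stern \cite{St} proved that the residues of the zeta function can be obtained from a partial spectrum at an algebraic rate. The closest earlier result is that of Strohmaier and Uski \cite{SU}. They compute zeta functions and determinants of hyperbolic surfaces from finitely many eigenvalues with exponentially small errors, the small-time heat trace being supplied by Selberg's trace formula. We split the Mellin integral as they do, but we have no trace formula. In its place we prove a bound for the remainder in the heat trace expansion that is explicit in the number of terms. Factorial growth of the coefficients of this expansion was predicted by Berry and Howls \cite{BH}, and the upper bound was proved for closed analytic manifolds by van den Berg, Gilkey and Kirsten \cite{BGK}; see also \cite{LLT}. For the expansion on curvilinear polygons we refer to \cite{NRS,LS}. The idea of letting the degree grow with the resolution of the data is familiar from work on the Gibbs phenomenon \cite{GS}.

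Section 2 collects the facts about determinants that we need. In Section 3 we prove \eqref{eq:main}, its analogue for the zeta function, its stability under errors in the eigenvalues, and its optimality. In Section 4 we apply the results to the Rayleigh--Ritz method and give examples.

\section{The $p$-modified Fredholm determinants}
The facts in this section are found in \cite{GK,Si}. For a compact operator $T$ with singular values $s_j(T)$, put $\norm{T}_p^p=\sum_js_j(T)^p$. The class $\mathcal{J}_p$ is defined by $\norm{T}_p<\infty$. Eigenvalues are always repeated according to algebraic multiplicity. If $T\in\mathcal{J}_1$, the moduli of its eigenvalues have sum at most $\norm{T}_1$ (Weyl), and the eigenvalues have sum $\tr T$ (Lidskii).

For an integer $p\ge1$ and $K\in\mathcal{J}_p$, the function \eqref{eq:det} is entire, and for small $z$
\begin{equation}\label{eq:PS}
D_p(z)=\exp\Bigl(-\sum_{k\ge p}\frac{(-z)^k}{k}\tr K^k\Bigr).
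\end{equation}
The map $K\mapsto\Det_p(I+K)$ is Lipschitz on bounded subsets of $\mathcal{J}_p$ \cite[Theorem~9.2]{Si}. We also note that
\begin{equation}\label{eq:logE}
(\log E_p)'(w)=(-w)^{p-1}/(1+w).
\end{equation}

To pass from operator norms to trace norms we use the quantity $[T]=\sum_js_j(T)^{1/2}$. It does not increase when $T$ is multiplied by a contraction, and
\begin{equation}\label{eq:half}
\norm{T}_1\le\norm{T}^{1/2}[T],\qquad [T+T']\le2[T]+2[T'],\qquad [T^n]\le\sum_js_j(T)^{n/2}.
\end{equation}
The first inequality is immediate. The other two follow from the inequalities of Ky Fan and Horn \cite[Chapter~II]{GK}.

\section{Convergence analysis}
Let $X$ be a union of $d$-dimensional faces of a cube $[0,1]^M$. We call these faces \emph{cells}. Let $\Sigma\subset X$ be a union, possibly empty, of $(d-1)$-dimensional faces. We work in $L^2(X;\C^\ell)$. Let $\V$ be the space of functions that are $H^1$ on each cell, whose traces agree on every $(d-1)$-dimensional face common to two cells, and whose traces vanish on $\Sigma$. On a cell, write $\partial_1,\dots,\partial_d$ for the derivatives in its free coordinates and put $\partial_0u=u$. Given $\ell\times\ell$ matrix functions $a_{ij}$ and a scalar function $\rho$, we define $L$ by
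\begin{equation}\label{eq:form}
(\rho Lu,v)=\mathfrak{a}(u,v)\coloneqq\int_X\sum_{i,j=0}^da_{ij}\,\partial_ju\cdot\overline{\partial_iv}\dd x\qquad\text{for all }v\in\V.
\end{equation}
Its domain consists of the $u\in\V$ for which this holds with some $Lu\in L^2$.

\begin{guess}\label{hyp}
There are $\gamma\ge1$ and $0<\delta\le1$ with the following properties.
\begin{itemize}
\item[(a)] On each closed cell, each $f\in\{a_{ij},\rho\}$ is smooth and $\abs{\partial^\alpha f}\le\delta^{-1-\abs{\alpha}}(\alpha!)^\gamma$ for all $\alpha$.
\item[(b)] $\rho\ge\delta$, and $\re\sum_{i,j\ge1}a_{ij}v_j\cdot\overline{v_i}\ge\delta\sum_i\abs{v_i}^2$ for all $v_1,\dots,v_d\in\C^\ell$.
\item[(c)] $\re\mathfrak{a}(u,u)\ge\delta\norm{u}^2$ for all $u\in\V$.
\end{itemize}
\end{guess}

The hypothesis is in force throughout this section. We fix $\sigma>0$ and an integer $p$ with $2p\sigma>d$. The positive constants $c$ and $C$ may change from line to line. They depend only on $X,\ell,\gamma,\delta,\sigma,p$, on the parameter $b$ introduced below, and on the points, compact sets or indices fixed in a statement.

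\begin{rem}\label{rem:geo}
By a curved polyhedron we mean a compact Lipschitz domain or manifold with a finite triangulation, whose element maps are analytic (or Gevrey) diffeomorphisms of closed simplices and agree on common faces. Problems on it take the form \eqref{eq:form}. Indeed, if there are $M$ vertices, the barycentric coordinates form a vector $t\in[0,1]^M$. The map $t\mapsto t/\max_it_i$ sends each simplex onto $d+1$ cells, and its inverse $x\mapsto x/\sum_ix_i$ is an analytic diffeomorphism on each of them. The boundary condition is of Dirichlet type on $\Sigma$ and natural elsewhere. Robin terms can be written in the form \eqref{eq:form} by the divergence theorem. The coefficients may jump from cell to cell, and (c) can be arranged by adding a constant to $L$.
\end{rem}

We begin with estimates on magnified pieces of $X$. Distances in $\R^M$ are taken in the maximum norm, and boxes have sides parallel to the axes. Let $Y=h^{-1}(X-\xi)$, where $0<h\le1$ and $\xi\in\R^M$. A \emph{patch of size} $r\ge1$ is the intersection $\Omega$ of $Y$ with an open box whose sides are at most $r$. Let $\V(\Omega)$ consist of the functions $y\mapsto u(\xi+hy)$, $u\in\V$, that vanish outside $\Omega$.

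We call measurable coefficients $a_{ij},\rho$ on $\Omega$ \emph{admissible} if they are bounded by $2/\delta$, if the ellipticity inequality in (b) holds with $\delta/2$, and if $\re\rho\ge\delta/2$ and $\abs{\arg\rho}\le\vartheta$. Here $\vartheta>0$ is fixed so small that the first two conditions confine the principal part $\mathfrak{a}_0(u,u)$, formed by the terms with $i,j\ge1$, to the sector $\abs{\arg}\le\pi/2-3\vartheta$. Formula \eqref{eq:form} on $\V(\Omega)$ then defines an operator $L_\Omega$. Functions on $\Omega$ are extended by zero.

The third part of the next lemma is a form of Kac's principle of not feeling the boundary \cite{Kac}. We prove it with the exponential weights of Combes and Thomas \cite{CT}.

\begin{lem}\label{lem:patch}
Let $\Omega$ be a patch of size $r$ with admissible coefficients.
\begin{itemize}
\item[(i)] $-L_\Omega$ generates an analytic semigroup, and $[e^{-L_\Omega}]+\norm{e^{-L_\Omega}}_1\le Cr^d$.
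\item[(ii)] If the coefficients are changed by at most $\ep$ and remain admissible, then $e^{-L_\Omega}$ changes by at most $Cr^d\ep^{1/2}$ in trace norm. If admissible coefficients depend holomorphically in $L^\infty$ on a parameter, then so does $\tr(e^{-L_\Omega}\psi)$ for every bounded function $\psi$.
\item[(iii)] Let the coefficients be admissible on all of $Y$. Let $S$ be a closed box with sides at most $6R$, where $R\ge1$, and put $\Omega_R=\{y\in Y:\dist(y,S)<R\}$. If $\abs{\psi}\le1$ and $\psi=0$ outside $S$, then
\[
\abs{\tr(e^{-L_Y}\psi)-\tr(e^{-L_{\Omega_R}}\psi)}\le Ce^{-cR^2}.
\]
\end{itemize}
\end{lem}
\begin{proof}
For $\abs{\arg w}\le\pi/2+\vartheta$ and $\abs{w}\ge1$, put
\[
\mathfrak{b}_w(u,v)=\mathfrak{a}(u,v)+w(\rho u,v),\qquad\norm{u}_w^2=\norm{\nabla u}^2+\abs{w}\norm{u}^2.
\]
Then $\abs{\mathfrak{b}_w(u,v)}\le C\norm{u}_w\norm{v}_w$. The arguments of $\mathfrak{a}_0(u,u)$ and $w(\rho u,u)$ differ by at most $\pi-\vartheta$, so their sum has modulus at least $c\norm{u}_w^2$. Let $\varphi$ be a real function on $\R^M$ with Lipschitz constant $\beta\ge0$. The number $\mathfrak{b}_w(e^{-\varphi}u,e^{\varphi}u)$ differs from that sum by at most
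\[
C(1+\beta)\norm{\nabla u}\norm{u}+C(1+\beta)^2\norm{u}^2 .
\]
Hence, for a suitable constant $w_0\ge1$, we have $\abs{\mathfrak{b}_w(e^{-\varphi}u,e^{\varphi}u)}\ge c\norm{u}_w^2$ in the region
\[
W_\beta=\{w:\abs{\arg w}\le\pi/2+\vartheta,\ \abs{w}\ge w_0(1+\beta)^2\}.
\]
By the Lax--Milgram lemma, $L_\Omega+w$ is invertible for $w\in W_0$. Testing the equation for $u=(L_\Omega+w)^{-1}f$ with $e^{2\varphi}u$ gives
\begin{equation}\label{eq:res}
\norm{e^\varphi(L_\Omega+w)^{-1}f}_w\le C\abs{w}^{-1/2}\norm{e^\varphi f},\qquad w\in W_\beta.
\end{equation}
The case $\varphi=0$ shows that $-L_\Omega$ generates an analytic semigroup \cite{Pa}, given for any $\beta$ by
\begin{equation}\label{eq:contour}
e^{-tL_\Omega}=\frac1{2\pi i}\int_{\partial W_\beta}e^{tw}(L_\Omega+w)^{-1}\dd w.
\end{equation}

(i) Let $n=2d+2$. By \eqref{eq:res} and \eqref{eq:contour}, the operator $e^{-L_\Omega/n}$ maps $L^2$ into $\V(\Omega)$ with norm at most $C$. The patch is a union of a bounded number of $d$-dimensional boxes with sides at most $r$. On such a box, the cosine basis shows that the singular values of the embedding $H^1\subset L^2$ are bounded by the numbers $(1+\abs{k}^2/r^2)^{-1/2}$, $k\in\mathbb{N}_0^d$. Thus $\sum_js_j(e^{-L_\Omega/n})^{d+1}\le Cr^d$, and (i) follows from \eqref{eq:half}.

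(ii) The change in $\mathfrak{b}_w(u,v)$ is at most $C\ep\norm{u}_w\norm{v}_w$. So the resolvent, and with it $e^{-L_\Omega}$, changes by at most $C\ep$ in operator norm. Now use (i) and \eqref{eq:half}. For the second claim, the resolvent and hence $e^{-L_\Omega}$ are holomorphic in operator norm. The partial sums of the trace in an orthonormal basis are therefore holomorphic. They are uniformly bounded by (i), so their limit is holomorphic.

(iii) Let $r\ge R$ and $w\in W_\beta$, and let $f$ vanish outside $S$. Put $u=(L_{\Omega_r}+w)^{-1}f$ and $u'=(L_{\Omega_{2r}}+w)^{-1}f$. Choose a $2$-Lipschitz function $0\le\chi\le1$ that equals $1$ where $\dist(\cdot,S)\le r/2$ and $0$ where $\dist(\cdot,S)\ge r$. The functional $\mathfrak{b}_w(u'-u,\cdot)$ vanishes on $\V(\Omega_r)$, which contains $\chi u'-u$. Therefore
\[
c\norm{u'-u}_w^2\le\abs{\mathfrak{b}_w(u'-u,(1-\chi)u')}\le C\norm{u'-u}_w\norm{(1-\chi)u'}_w.
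\]
Take $\varphi=\beta\dist(\cdot,S)$. The function $(1-\chi)e^{-\varphi}$ is bounded by $e^{-\beta r/2}$, and its gradient by $C\abs{w}^{1/2}e^{-\beta r/2}$. Since $e^\varphi f=f$, it follows from \eqref{eq:res} that $\norm{u'-u}\le Ce^{-\beta r/2}\norm{f}$. By \eqref{eq:contour},
\[
\norm{(e^{-L_{\Omega_{2r}}}-e^{-L_{\Omega_r}})\psi}\le Ce^{C\beta^2-\beta r/2}.
\]
With $\beta$ a small multiple of $r$, this is at most $Ce^{-cr^2}$. Both patches have size $10r$, so (i) and \eqref{eq:half} give a bound of the same form in trace norm. We sum over $r=R,2R,4R,\dots$, noting that $\Omega_r=Y$ for large $r$.
\end{proof}

The substitution $x=\xi+hy$ makes $h^2L$ unitarily equivalent to the operator $L_Y$ with the admissible coefficients
\begin{equation}\label{eq:scaled}
h^{n_{ij}}a_{ij}(\xi+hy),\qquad\rho(\xi+hy),
\end{equation}
where $n_{ij}$ is the number of zeros in the pair $(i,j)$. The set $Y$ is itself a patch of size $2/h$, and (c) gives $\norm{e^{-tL}}\le Ce^{-ct}$. Lemma~\ref{lem:patch}(i) therefore yields $\norm{e^{-tL}}_1\le Ct^{-d/2}e^{-ct}$ for all $t>0$.

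The operator $L$ has compact resolvent. We list its eigenvalues so that $0<\re\mu_1\le\re\mu_2\le\cdots$. Any statement about $\mu_N$ presupposes that there are at least $N$ of them, which is automatic in the self-adjoint case. The nonzero eigenvalues of $e^{-tL}$ are the numbers $e^{-t\mu_j}$, with multiplicity, because its Riesz subspaces at nonzero eigenvalues are finite dimensional and invariant under the semigroup. By the theorems of Lidskii and Weyl,
\begin{equation}\label{eq:weyl}
\theta(t)\coloneqq\tr e^{-tL}=\sum_je^{-t\mu_j},\qquad\sum_je^{-t\re\mu_j}\le Ct^{-d/2}e^{-ct}.
\end{equation}
Taking $t=1/\re\mu_N$ gives
\begin{equation}\label{eq:count}
\re\mu_N\ge cN^{2/d}.
\end{equation}

We now put $K=L^{-\sigma}=\Gamma(\sigma)^{-1}\int_0^\infty t^{\sigma-1}e^{-tL}\dd t$. It lies in $\mathcal{J}_p$, since $\norm{e^{-tL}}_p\le Ct^{-d/(2p)}e^{-ct}$. For $k\ge p$ we have $\tr K^k=\zeta(k\sigma)$, where
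\[
\zeta(s)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\theta(t)\dd t=\sum_j\mu_j^{-s},\qquad\re s>d/2.
\]
By \eqref{eq:PS}, the determinant is given by \eqref{eq:det} with $\la_j=\mu_j^{-\sigma}$. The following estimate is what makes extrapolation possible.

\begin{thm}\label{thm:heat}
Let $\Theta(h)=h^d\theta(h^2)$. There are numbers $A_0,A_1,\dots$ and a constant $B\ge1$, depending only on $X,\ell,\gamma,\delta$, such that
\begin{equation}\label{eq:gevrey}
\Bigl\lvert\Theta(h)-\sum_{k<m}A_kh^k\Bigr\rvert\le C\bigl(Bm^{\gamma-1/2}h\bigr)^m\qquad\text{for all }m\ge1,\ 0<h\le1/B.
\end{equation}
Here only $B$ and $C$ are uniform; the $A_k$ depend on $L$.
\end{thm}
\begin{proof}
We first show that there is a constant $0<h_0<1/4$ with the following property. For every $R\ge1$ there is a function $\Theta_R$, holomorphic in the disc $\abs{h}<h_0R^{1-2\gamma}$, such that
\begin{equation}\label{eq:ThetaR}
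\abs{\Theta_R}\le CR^d\ \text{ in the disc},\qquad\abs{\Theta-\Theta_R}\le Ce^{-cR^2}\ \text{ on its positive radius}.
\end{equation}

\emph{Step 1: a partition of unity.} Let $0<h<1/(4R)$. Let $\psi_0$ be the indicator function of $[-\frac12,\frac12]$, and put $\psi_1(y)=\int_{-\infty}^{2R}\psi_0(y-y')\dd y'$. Splitting an integral over $\R$ into three parts gives
\[
1=\psi_1\Bigl(\frac xh\Bigr)+\frac1h\int_{2Rh}^{1-2Rh}\psi_0\Bigl(\frac{x-\xi}h\Bigr)\dd\xi+\psi_1\Bigl(\frac{1-x}h\Bigr).
\]
Let $F$ be a face of $[0,1]^M$ of any dimension. Each coordinate is either free on $F$ or fixed at $0$ or $1$. Put
\[
\psi_F(y)=\prod_{i\text{ free}}\psi_0(y_i)\prod_{i\text{ fixed}}\psi_1(\abs{y_i}).
\]
For $\eta\in F$, define $\xi=\xi(\eta,h)$ by $\xi_i=\eta_i+2Rh(1-2\eta_i)$ for free $i$, and $\xi_i=\eta_i$ for fixed $i$. The product of the above identities over the $M$ coordinates is
\begin{equation}\label{eq:unity}
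1=\sum_F\Bigl(\frac{1-4Rh}{h}\Bigr)^{\dim F}\int_F\psi_F\Bigl(\frac{x-\xi(\eta,h)}h\Bigr)\dd\eta,\qquad x\in[0,1]^M,
\end{equation}
where the integral over a vertex means evaluation.

\emph{Step 2: reduction to fixed patches.} The function $\psi_F$ vanishes outside the box $S_F$ given by $\abs{y_i}\le1/2$ for free $i$ and $\abs{y_i}\le3R$ for fixed $i$. Suppose that $\dist(y,S_F)\le R$ and put $x=\xi+hy$. Then $0<x_i<1$ for free $i$, and $\abs{x_i-\eta_i}<1$ for fixed $i$. So every face of the cube that contains $x$ contains $F$.

It follows that only faces $F\subset X$ contribute to \eqref{eq:unity} on $X$. It also follows that the patch
\[
\Omega_F=\{y\in h^{-1}(X-\xi):\dist(y,S_F)<R\}
\]
and the space $\V(\Omega_F)$ are independent of $\eta$ and $h$. Indeed, $\Omega_F$ consists of one box for each cell containing $F$. On that box, $\abs{y_i}<R+\frac12$ in the directions free on $F$, and $0\le\pm y_i<4R$ in the other directions of the cell. The matching and boundary conditions come from the $(d-1)$-dimensional faces containing $F$, and the remaining sides carry Dirichlet conditions.

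For a trace class operator $T$, the functional $\psi\mapsto\tr(T\psi)$ is integration against an $L^1$ function. By \eqref{eq:unity}, Fubini's theorem and Lemma~\ref{lem:patch}(iii), $\Theta(h)$ differs by at most $Ce^{-cR^2}$ from
\begin{equation}\label{eq:local}
\sum_{F\subset X}h^{d-\dim F}(1-4Rh)^{\dim F}\int_F\tr\bigl(e^{-L_{\Omega_F}}\psi_F\bigr)\dd\eta.
\end{equation}
The operator $L_{\Omega_F}$ depends on $\eta$ and $h$ only through its coefficients \eqref{eq:scaled}.

\emph{Step 3: complex values of $h$.} Let $n=\lceil R^2\rceil$. On each cell containing $F$, replace $a_{ij}$ and $\rho$ by their Taylor polynomials of degree $n-1$ at $\eta$. Let $\Theta_R(h)$ be the expression \eqref{eq:local} after this replacement. The coefficients \eqref{eq:scaled} are now polynomials in $h$. For complex $\abs{h}<h_0R^{1-2\gamma}$ and $y\in\Omega_F$, we have
\[
\max_i\abs{\xi_i+hy_i-\eta_i}\le4R\abs{h}\le4h_0R^{2-2\gamma}.
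\]
By (a), the Taylor terms of order $k\le n$ sum in modulus to at most
\[
\delta^{-1}\bigl(4d\delta^{-1}h_0k^{\gamma-1}R^{2-2\gamma}\bigr)^k\le\delta^{-1}(Ch_0)^k .
\]
If $h_0$ is small, each Taylor polynomial therefore stays within $Ch_0$ of its value at $\eta$, and the coefficients are admissible throughout the disc. By Lemma~\ref{lem:patch}(i) and (ii), $\Theta_R$ is holomorphic there and bounded by $CR^d$. For $h>0$ the point $\xi+hy$ lies in the cell, and the Taylor remainder is at most $\delta^{-1}(Ch_0)^n\le Ce^{-R^2}$. By Lemma~\ref{lem:patch}(ii), the replacement changes \eqref{eq:local} by at most $CR^de^{-R^2/2}$. This proves \eqref{eq:ThetaR}.

\emph{Step 4: summation over the scales.} For $n\ge0$ put $R_n=2^{n/(2\gamma-1)}$ and $r_n=2^{-n-1}h_0$. Let $G_0=\Theta_1$ and $G_n=\Theta_{R_n}-\Theta_{R_{n-1}}$. Each $G_n$ is holomorphic and bounded by $CR_n^d$ for $\abs{h}<2r_n$, and it is bounded by $Ce^{-cR_n^2}$ on $(0,2r_n)$. In the disc slit along this radius, the harmonic measure of the slit has an absolute positive lower bound on $\abs{h}\le r_n$. The two-constants theorem thus gives, with a new $c$,
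\[
\abs{G_n(h)}\le Ce^{-cR_n^2},\qquad\abs{h}\le r_n .
\]
Define $A_k=\sum_nG_n^{(k)}(0)/k!$. The series converges by Cauchy's inequalities.

Let $0<h\le r_0/2$, and let $n_*$ be the largest $n$ with $h\le r_n/2$. For $n\le n_*$, the value $G_n(h)$ differs from its Taylor polynomial of degree $m-1$ by at most $Ce^{-cR_n^2}(h/r_n)^m$. For $n>n_*$ we have $2h/r_n>1$, so that polynomial is itself at most $Ce^{-cR_n^2}(2h/r_n)^m$. Finally, $\abs{\Theta(h)-\sum_{n\le n_*}G_n(h)}\le Ce^{-cR_{n_*}^2}$ by \eqref{eq:ThetaR}, and $4h/r_{n_*}>1$. The left-hand side of \eqref{eq:gevrey} is therefore at most
\[
C\sum_{n\ge0}e^{-cR_n^2}\Bigl(\frac{4h}{r_n}\Bigr)^m=C\Bigl(\frac{8h}{h_0}\Bigr)^m\sum_{n\ge0}R_n^{(2\gamma-1)m}e^{-cR_n^2}.
\]
Since $R^{(2\gamma-1)m}e^{-cR^2/2}\le(Cm)^{(\gamma-1/2)m}$ for all $R>0$, the theorem follows.
\end{proof}

We can now define the approximate determinant. Write $\theta_N(t)=\sum_{j\le N}e^{-t\mu_j}$.

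\begin{Def}\label{def:approx}
Let $m\ge1$ be an integer, and let $b\ge1$ and $0<\omega\le\re\mu_N$. The standard choice is $b=1$ and $\omega=\re\mu_N$. Put
\[
\tau=16bm/\omega,\qquad h_i=(1+i/m)\sqrt\tau\quad(0\le i<m).
\]
Let $Q(h)=\sum_{k<m}q_kh^k$ be the polynomial with $Q(h_i)=h_i^d\,\theta_N(h_i^2)$ for all $i$. Set
\[
\hat\theta(t)=\begin{cases}t^{-d/2}Q(\sqrt t),&t\le\tau,\\ \theta_N(t),&t>\tau,\end{cases}\qquad\zeta_N(s)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\hat\theta(t)\dd t .
\]
The approximate determinant is $D_{Np}(z)=e^{\Phi_m(z)}\prod_{j\le N}E_p(z\la_j)$, where
\begin{equation}\label{eq:Phi}
\Phi_m(z)=-\sum_{k\ge p}\frac{(-z)^k}{k\,\Gamma(k\sigma)}\int_0^\tau t^{k\sigma-1}\bigl(\hat\theta(t)-\theta_N(t)\bigr)\dd t .
\end{equation}
\end{Def}

The function $\Phi_m$ is entire, so the zeros of $D_{Np}$ are exactly the first $N$ zeros of $D_p$. Near the origin, $D_{Np}$ is given by \eqref{eq:PS} with $\tr K^k$ replaced by $\zeta_N(k\sigma)$. In terms of the incomplete gamma function,
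\begin{equation}\label{eq:zetaN}
\Gamma(s)\zeta_N(s)=\sum_{k<m}\frac{q_k\,\tau^{s+(k-d)/2}}{s+(k-d)/2}+\sum_{j\le N}\mu_j^{-s}\,\Gamma(s,\tau\mu_j),
\end{equation}
and this formula continues $\zeta_N$ meromorphically to $\C$. The degree will be restricted by
\begin{equation}\label{eq:degree}
m^\gamma\le\kappa\sqrt\omega,\qquad\kappa=e^{-12b}/(8B\sqrt b).
\end{equation}

\begin{thm}\label{thm:main}
Assume Hypothesis~\ref{hyp} and \eqref{eq:degree}. Then for $\abs{z}\le(\omega/4)^\sigma$ we have
\begin{equation}\label{eq:rel}
D_{Np}(z)=D_p(z)e^{\varrho(z)},\qquad\abs{\varrho(z)}\le Ce^{-bm}\abs{z}^p\omega^{d/2-p\sigma}.
\end{equation}
In particular, if $\omega=\re\mu_N$ and $m$ is the largest integer allowed by \eqref{eq:degree}, then \eqref{eq:main} holds for all $N\ge C$.
\end{thm}
\begin{proof}
Let $P(h)=\sum_{k<m}A_kh^k$. Condition \eqref{eq:degree} says that $2\sqrt\tau Bm^{\gamma-1/2}\le e^{-12b}$. In particular $2\sqrt\tau\le1/B$ and $1/\omega\le\tau\le1$. By Theorem~\ref{thm:heat},
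\begin{equation}\label{eq:rem}
\abs{\Theta(h)-P(h)}\le Ce^{-12bm}\bigl(h/(2\sqrt\tau)\bigr)^m,\qquad0<h\le2\sqrt\tau .
\end{equation}
Since $\re\mu_j\ge\omega$ for $j>N$, the bound \eqref{eq:weyl} at time $t/4$ gives
\begin{equation}\label{eq:tail}
\abs{\theta(t)-\theta_N(t)}\le Ct^{-d/2}e^{-3\omega t/4},\qquad t>0.
\end{equation}
As $3\omega\tau/4=12bm$, these two estimates show that $\abs{P(h_i)-Q(h_i)}\le Ce^{-12bm}$ at every node.

For a polynomial $f(h)=\sum_kf_kh^k$, put $\norm{f}_\tau=\sum_k\abs{f_k}\tau^{k/2}$. The Lagrange polynomial of the node $h_i$ has only positive zeros. Its norm is therefore its modulus at $-\sqrt\tau$, which is $\prod_{k\ne i}(2m+k)/\abs{i-k}$. The sum of these norms is at most
\begin{equation}\label{eq:lagrange}
\frac{(3m-1)!}{(2m)!}\sum_{i<m}\frac1{i!\,(m-1-i)!}=\binom{3m-1}{m-1}2^{m-1}\le16^m .
\end{equation}
Since $16<e^3$, we obtain
\begin{equation}\label{eq:PQ}
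\norm{P-Q}_\tau\le Ce^{-9bm}.
\end{equation}

For $t\le\tau$, estimates \eqref{eq:rem} and \eqref{eq:PQ} give $\abs{\theta(t)-\hat\theta(t)}\le Ct^{-d/2}e^{-9bm}$, and here $e^{-8bm}\le e^{-\omega t/2}$. For $t>\tau$ we use \eqref{eq:tail} and $e^{-\omega t/4}\le e^{-4bm}$. In both cases
\[
\abs{\theta(t)-\hat\theta(t)}\le Ce^{-bm}t^{-d/2}e^{-\omega t/2}.
\]
Integrating, we find for real $s\ge p\sigma$ that
\begin{equation}\label{eq:traces}
\abs{\zeta(s)-\zeta_N(s)}\le Ce^{-bm}\frac{\Gamma(s-d/2)}{\Gamma(s)}\Bigl(\frac\omega2\Bigr)^{d/2-s},
\end{equation}
and the quotient of gamma functions is bounded on this range.

Let $\abs{z}\le(\omega/4)^\sigma$. Then $\abs{z\la_j}\le4^{-\sigma}$ for $j>N$, so that $\prod_{j>N}E_p(z\la_j)=e^{\Phi(z)}$ with
\[
\Phi(z)=-\sum_{k\ge p}\frac{(-z)^k}k\Bigl(\zeta(k\sigma)-\sum_{j\le N}\la_j^k\Bigr).
\]
The series \eqref{eq:Phi} is the same expression with $\zeta_N$ in place of $\zeta$. Thus we may take
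\[
\varrho(z)=\Phi_m(z)-\Phi(z)=\sum_{k\ge p}\frac{(-z)^k}k\bigl(\zeta(k\sigma)-\zeta_N(k\sigma)\bigr).
\]
By \eqref{eq:traces}, this series is dominated by a geometric series with ratio $2^{-\sigma}$, which proves \eqref{eq:rel}.

If $m$ is the largest integer allowed, then $\omega\le Cm^{2\gamma}$, and so $\abs{\varrho}\le C\omega^{d/2}e^{-m}\le Ce^{-m/2}$. For $\omega=\re\mu_N$ and $N\ge C$, we have $m\ge cN^{1/(\gamma d)}$ by \eqref{eq:count}. This gives \eqref{eq:main}.
\end{proof}

The restriction \eqref{eq:degree} involves the regularity of the data. A simple stopping rule makes it unnecessary to know that regularity.

\begin{cor}\label{cor:adapt}
Fix $Z>0$, and take $b=1$ and $\omega=\re\mu_N$. Let $m_*$ be the first integer $m\in[\log N,N)$ for which
\[
\max_{\abs{z}\le Z}\abs{\Phi_{m+1}(z)-\Phi_m(z)}>e^{-m/2},
\]
and let $m_*=N$ if there is none. With $m=m_*$, the inequality in \eqref{eq:main} holds for $\abs{z}\le Z$ and $N\ge C$.
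\end{cor}
\begin{proof}
By \eqref{eq:count}, if $c_1\le1$ is small, then $m_1=\lfloor c_1N^{1/(\gamma d)}\rfloor$ satisfies \eqref{eq:degree}. For large $N$ and all $m\le m_1$, the preceding proof gives $\abs{\Phi_m-\Phi}\le Ce^{-m}$ on the disc. Also $2Ce^{-m}\le e^{-m/2}$ when $m\ge\log N$ and $N$ is large. Hence $m_*\ge m_1\ge\log N$, and $\abs{\Phi_{m_*}-\Phi}\le Ce^{-m_1}+\sum_{m\ge m_1}e^{-m/2}$.
\end{proof}

By Theorem~\ref{thm:heat}, the function $\zeta$ continues holomorphically to the complement of
\[
\mathcal{P}=\{(d-k)/2:k=0,1,\dots\}\setminus\{0,-1,-2,\dots\}.
\]
The zeta-regularised determinant is $\Det_\zeta L=\exp(-\zeta'(0))$. Although the series for $\zeta$ has no meaning at this point, the same approximation converges there.

\begin{thm}\label{thm:zeta}
Let $U\subset\C\setminus\mathcal{P}$ be compact and let $k\ge0$ be fixed. Let $m$ be the largest integer allowed by \eqref{eq:degree}, and assume $m\ge C$. Then
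\[
\max_{s\in U}\abs{\zeta(s)-\zeta_N(s)}+\abs{\log\Det_\zeta L+\zeta_N'(0)}+\abs{A_k-q_k}\le Ce^{-bm}.
\]
For $\omega=\re\mu_N$, the right-hand side is at most $C\exp(-cN^{1/(\gamma d)})$.
\end{thm}
\begin{proof}
By the maximum principle, we may assume that $U$ contains none of the points $(d-j)/2$, $j\ge0$. For $2\re s>d-m$, analytic continuation gives
\begin{align*}
\Gamma(s)\bigl(\zeta(s)-\zeta_N(s)\bigr)={}&\sum_{j<m}\frac{(A_j-q_j)\tau^{s+(j-d)/2}}{s+(j-d)/2}+2\int_0^{\sqrt\tau}h^{2s-d-1}(\Theta-P)\dd h\\
&+\int_\tau^\infty t^{s-1}(\theta-\theta_N)\dd t .
\end{align*}
We estimate the three terms by \eqref{eq:PQ}, \eqref{eq:rem} and \eqref{eq:tail}. Since $1/\omega\le\tau\le1$, each is at most $C\omega^Ce^{-9bm}$ on $U$, provided $m\ge d+1-2\min_U\re s$. As $\omega\le Cm^{2\gamma}$, this is at most $Ce^{-bm}$. Cauchy's formula on $\abs{s}=1/4$ gives the estimate for the derivative at $0$. The estimate for $A_k$ follows from \eqref{eq:PQ}, and the last claim from \eqref{eq:count}.
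\end{proof}

In practice the eigenvalues come from a discretisation. The next theorem gives an estimate of the type sought in \cite{Ka}. Since $b$ is at our disposal, the exponent of $\ep$ can be taken as close to $1$ as we wish.

\begin{thm}\label{thm:stab}
Suppose that $\abs{\tilde\mu_j-\mu_j}\le\ep\re\mu_j$ for $j\le N$. Let $m$ be the largest integer with
\[
m^\gamma\le\kappa(\re\tilde\mu_N/2)^{1/2}\quad\text{and}\quad\ep\,e^{(b+3)m}\le1,
\]
and put $\omega=(m^\gamma/\kappa)^2$. Form $\tilde D_{Np}$ and $\tilde\zeta_N$ from the $\tilde\mu_j$ as in Definition~\ref{def:approx}. Fix $Z>0$ and a compact set $U\subset\C\setminus\mathcal{P}$. Then for $N\ge C$, $0<\ep\le c$, $\abs{z}\le Z$ and $s\in U$,
\[
\abs{D_p(z)-\tilde D_{Np}(z)}+\abs{\zeta(s)-\tilde\zeta_N(s)}\le C\Bigl(\ep^{b/(b+3)}+\exp\bigl(-cN^{1/(\gamma d)}\bigr)\Bigr).
\]
The same bound holds for $\abs{\log\Det_\zeta L+\tilde\zeta_N'(0)}$.
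\end{thm}
\begin{proof}
We may assume $\ep\le1/2$. Then $\omega\le\re\mu_N$, equality holds in \eqref{eq:degree}, and $m$ is large. By the maximality of $m$ and \eqref{eq:count}, it suffices to prove the bound $Ce^{-bm}$. Theorems~\ref{thm:main} and~\ref{thm:zeta} give this bound for the exact eigenvalues with the same $m$, $b$ and $\omega$. It remains to estimate the effect of replacing $\mu_j$ by $\tilde\mu_j$.

We have $\abs{e^{-t\tilde\mu_j}-e^{-t\mu_j}}\le\ep t\re\mu_j\,e^{-t\re\mu_j/2}\le2\ep e^{-t\re\mu_j/4}$. By \eqref{eq:weyl} and \eqref{eq:lagrange},
\[
\abs{\tilde\theta_N(t)-\theta_N(t)}\le C\ep t^{-d/2}e^{-ct},\qquad\norm{\tilde Q-Q}_\tau\le C16^m\ep .
\]
The second sum in \eqref{eq:zetaN} equals $\int_\tau^\infty t^{s-1}\theta_N\dd t$. Hence, as in the last proof, $\zeta_N$ changes on $U$ by at most $Cm^C16^m\ep\le Ce^{3m}\ep\le Ce^{-bm}$. Cauchy's formula gives the same bound for $\zeta_N'(0)$.

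By \eqref{eq:Phi} and $\tau\le1$, the function $\Phi_m$ is bounded by $C$ on $\abs{z}\le Z$, and it changes there by at most $C16^m\ep\le Ce^{-bm}$. Finally, $\abs{\tilde\mu_j^{-\sigma}-\la_j}\le C\ep\abs{\la_j}$ and $\sum_j\abs{\la_j}^p\le C$. The Lipschitz continuity of $\Det_p$, applied to diagonal matrices, shows that $\prod_{j\le N}E_p(z\la_j)$ is bounded and changes by at most $C\ep$.
\end{proof}

We now show that the rate in \eqref{eq:main} is the best possible. The proof moves a single eigenvalue of a Sturm--Liouville operator by the classical transformation of Darboux and Crum \cite{Cr}, as in \cite[Chapter~6]{PT}.

\begin{thm}\label{thm:lower}
Let $d\ge1$, $\gamma\ge1$ and $z>0$. There are $\delta,C>0$ such that the following holds for every $N\ge C$. There exist two self-adjoint Dirichlet Schr\"odinger operators on a $d$-dimensional cube, both satisfying Hypothesis~\ref{hyp} with $\gamma$ and $\delta$, whose first $N$ eigenvalues coincide and whose determinants satisfy
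\[
\abs{D_p^{(0)}(z)-D_p^{(1)}(z)}\ge\exp\bigl(-CN^{1/(\gamma d)}\bigr).
\]
Hence any function of the first $N$ eigenvalues misses one of the two values by at least half of this amount.
\end{thm}
\begin{proof}
We use the cube $J^d$ with $J=[-\pi/2,\pi/2]$, which a fixed affine map takes to $[0,1]^d$. Let $n$ be the least even integer greater than $\sqrt d\,\lceil N^{1/d}\rceil$. Put $y=n^{1/\gamma}$, $\ep=e^{-5y}$ and $\nu=n+\ep$. Let $f=\sin nx$ and $g=\cos\nu x$, and define
\[
W=gf'-g'f=n\cos\ep x+\ep\sin\nu x\sin nx,\qquad V=-2(\log W)''.
\]
For complex $x$ within distance $2y/n$ of $J$, we have $\abs{W/n-1}\le C\ep e^{4y}=Ce^{-y}$. Since $n/y=y^{\gamma-1}$, Cauchy's inequalities give on $J$, for large $N$,
\[
\abs{V^{(k)}}\le C(k+2)!\,y^{(\gamma-1)(k+2)}e^{-y}\le C^{k+1}(k!)^\gamma e^{-y/2},\qquad k\ge0 .
\]
In particular $\abs{V}<1/2$. Thus $L_0=-\Delta$ and $L_1=-\Delta+V(x_1)$ satisfy Hypothesis~\ref{hyp} with a $\delta$ independent of $N$.

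Crum's formulas state the following. If $-\phi''=k^2\phi$, then the Wronskian of $g,f,\phi$, divided by $W$, solves $-u''+Vu=k^2u$. Moreover, $f/W$ solves $-u''+Vu=\nu^2u$. Take $\phi=\sin k(x+\pi/2)$ with a positive integer $k\ne n$. The Wronskian is not identically zero, because $g,f,\phi$ are linearly independent analytic functions. It vanishes at both ends of $J$, because $f,f'',\phi,\phi''$ do. So $\nu^2$ and the numbers $k^2$, $k\ne n$, are Dirichlet eigenvalues of $-\mathrm{d}^2/\mathrm{d}x^2+V$. There are no others, since by the min-max principle the $k$th eigenvalue lies within $1/2$ of $k^2$.

The eigenvalues of $L_0$ are $k_1^2+\dots+k_d^2$ with $k_i\ge1$. Those of $L_1$ arise by replacing $k_1=n$ with $\nu$. The eigenvalues below $n^2$ coincide, and there are at least $N$ of them. By \eqref{eq:logE}, the function $\mu\mapsto\log E_p(z\mu^{-\sigma})$ is monotone, and for $\mu\ge1$ its derivative has modulus at least $c\mu^{-p\sigma-1}$. All the displaced eigenvalues therefore change $\log D_p(z)$ in the same direction. The lowest one alone changes it by at least $c\ep n^{-2p\sigma-1}$. Since $D_p^{(0)}(z)$ is a fixed positive number and $n\le CN^{1/d}$, the theorem follows.
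\end{proof}

\begin{rem}\label{rem:barrier}
The factor $e^{\Phi_m}$ cannot be omitted. Let $L$ be self-adjoint in $L^2(\rho\dd x)$. Testing with functions supported in one cell gives $\mu_j\le Cj^{2/d}$. Let $K_N\ge0$ have rank at most $N$, and let its $j$th eigenvalue be at most $\la_j$ for every $j$. This holds for the truncated eigenfunction expansion and for every orthogonal compression of $K$ of dimension $N$. By \eqref{eq:logE}, for fixed $z>0$,
\[
\abs{\log D_p(z)-\log\Det_p(I+zK_N)}\ge\sum_{j>N}\abs{\log E_p(z\la_j)}\ge cN^{1-2p\sigma/d}.
\]
\end{rem}

\section{A numerical method and examples}
Theorem~\ref{thm:stab} can be combined with any eigenvalue solver. We carry this out in one standard case. Let $\mathcal{M}$ be a compact analytic Riemannian manifold whose boundary is analytic or empty, given with an analytic triangulation as in Remark~\ref{rem:geo}. Let $L=-\Delta+V$ with Dirichlet conditions, where $V$ is real-valued and analytic on $\mathcal{M}$, and assume $L>0$. Let $\V_q\subset\V$ consist of the continuous functions that are, on each cell, polynomials of degree at most $q$ in each variable. Put $n=\dim\V_q$, so that $n\le Cq^d$. Let $\tilde\mu_1\le\dots\le\tilde\mu_n$ be the Rayleigh--Ritz eigenvalues of $L$ on $\V_q$. In this section the constants may also depend on $\mathcal{M}$ and $V$.

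\begin{thm}\label{thm:ritz}
There are $c_1,c_2>0$ such that, for large $q$, Theorem~\ref{thm:stab} applies with $N=\lfloor c_1q^d\rfloor$ and $\ep=e^{-c_2q}$. Consequently, for bounded $z$,
\[
\abs{D_p(z)-\tilde D_{Np}(z)}+\abs{\log\Det_\zeta L+\tilde\zeta_N'(0)}\le C\exp(-cn^{1/d}).
\]
\end{thm}
\begin{proof}
Let $u_j$ be orthonormal eigenfunctions, and let $u=\sum_{j\le N}\alpha_ju_j$ have norm one. The function $v(x,t)=\sum_{j\le N}\alpha_j\cosh(t\sqrt{\mu_j})u_j(x)$ solves the elliptic equation $\partial_t^2v=Lv$ on $\mathcal{M}\times(-1,1)$ and vanishes on the lateral boundary. Moreover $\norm{v}_{H^1}\le Ce^{2\sqrt{\mu_N}}$.

By the theorem of Morrey and Nirenberg \cite{MN}, every $H^1$ solution of this equation and boundary condition is analytic up to the lateral boundary. The Hilbert space of these solutions is therefore the union, over $k\in\mathbb{N}$, of the closed, convex and symmetric sets defined by
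\[
\abs{\partial^\alpha v(\cdot,0)}\le k^{\abs{\alpha}+1}\alpha!\qquad\text{on every cell, for all }\alpha.
\]
By Baire's theorem one of these sets contains a ball about the origin. Hence $u$ extends holomorphically to a fixed complex neighbourhood of each cell, where it is bounded by $Ce^{2\sqrt{\mu_N}}$.

Let $I_q$ be tensor product interpolation at the Chebyshev--Lobatto points. Then $I_qu\in\V_q$, because on each face the interpolant depends only on the values of $u$ on that face. The geometric convergence of Chebyshev interpolation \cite{Tr} gives
\[
\norm{u-I_qu}_{H^1}\le Ce^{2\sqrt{\mu_N}-c_3q}.
\]
Since $\mu_N\le CN^{2/d}$, this is at most $\ep'=Ce^{-c_3q/2}$ when $c_1$ is small. We apply the min-max principle to $I_q\operatorname{span}(u_1,\dots,u_j)$ and obtain
\[
\sqrt{\mu_j}\le\sqrt{\tilde\mu_j}\le(\sqrt{\mu_j}+C\ep')/(1-C\ep'),\qquad j\le N.
\]
Thus we may take $c_2=c_3/4$, and Theorem~\ref{thm:stab} with $\gamma=1$ gives the error $Ce^{-cq}$.
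\end{proof}

So $k$ digits of either determinant are obtained from one matrix eigenvalue problem of order $O(k^d)$. By Remark~\ref{rem:barrier}, the uncorrected product over the same Ritz values converges at best algebraically.

\begin{exmp}
Let $L=-\mathrm{d}^2/\mathrm{d}x^2$ on $[0,1]$ with Dirichlet conditions, and let $\sigma=p=1$. This is the first example of \cite{Ka}, where the Nystr\"om determinants show an error of order $N^{-2}$ at $z=1$. The product over the first $N$ exact eigenvalues has an error of order $N^{-1}$, whereas $D_{N1}$ has an error $O(e^{-cN})$. Poisson summation shows the mechanism:
\[
\Theta(h)=\frac1{2\sqrt\pi}-\frac h2+\frac1{\sqrt\pi}\sum_{k\ge1}e^{-k^2/h^2}.
\]
The function $\Theta$ differs from a polynomial by about $e^{-1/h^2}$, and from its truncation by about $e^{-\pi^2N^2h^2}$. Both are exponentially small in $N$ when $h^2$ is of order $1/N$, which is where the nodes $h_i$ lie.
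\end{exmp}

\begin{exmp}
Let $L$ be the Dirichlet Laplacian of a plane domain that is an analytic curved polygon in the sense of Remark~\ref{rem:geo}. Re-entrant corners are allowed. The Green's operator is Hilbert--Schmidt, and the truncated product for $D_2$ has an error of order $N^{-1}$. Theorems~\ref{thm:main} and~\ref{thm:zeta} recover $D_2$ and $\Det_\zeta L$ from $N$ eigenvalues with an error $O(e^{-c\sqrt N})$. The area is $4\pi A_0$ and the perimeter is $-8\sqrt\pi A_1$ (see \cite{NRS}), so these are recovered at the same rate.
\end{exmp}

\begin{exmp}
Fractional powers give weakly singular kernels. For $L=1-\mathrm{d}^2/\mathrm{d}x^2$ on a circle and $\sigma=1/4$, the kernel of $K$ behaves like a multiple of $\abs{x-y}^{-1/2}$ near the diagonal, and we need $p\ge3$. The truncated product for $D_3$ has an error of order $N^{-1/2}$, whereas $D_{N3}$ has an error $O(e^{-cN})$. The latter rate persists for variable, piecewise analytic coefficients satisfying Hypothesis~\ref{hyp}.
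\end{exmp}

\section{Conclusion}
For negative powers of the elliptic operators of Hypothesis~\ref{hyp}, we have determined how accurately finitely many eigenvalues fix the $p$-modified Fredholm determinant. The error is $\exp(-cN^{1/(\gamma d)})$, and the exponent is optimal. It is attained by interpolating the first $N$ zeros and multiplying by a zero-free factor computed from the same zeros. The construction also gives the zeta-regularised determinant, and it tolerates errors in the eigenvalues.

We have not optimised the constants, and we report no numerical experiments. The best value of $c$ remains open. Our proof uses the locality of $L$, so it does not cover general weakly singular kernels. In particular it does not cover the kernel $\abs{x-y}^{-1/2}$ on an interval from \cite[Example~4]{Ka}, and we do not know the optimal rate for operators of that type.

\end{document}
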